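# Optimal rates for robust sufficient dimension reduction without linearity or a smooth link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates in sufficient dimension reduction usually rest on a special structure of the predictors, such as the linearity or independence condition, or on smoothness. We determine what remains when both are removed. The dimensions are fixed, the structural dimension $d$ is known, the link is only measurable, and an adversary may replace a fraction $\varepsilon_n\to0$ of the data. Put $t_n=n^{-1}+\varepsilon_n$. Over predictor densities within a constant factor of a normal density, the optimal rate for the central subspace is $\{\log(1/t_n)\}^{-1/2}$. For a multivariate $t_\nu$ density it is $t_n^{1/(\nu+d)}$, and for a uniform density on a cube there is no rate. Over densities that vary by a bounded factor on unit balls and have tail index at most $\alpha$ along the irrelevant directions, it is $t_n^{1/\alpha}$. All rates refer to fixed distributions, and the lower bounds already hold for continuous links. The two estimators that attain the rates need no knowledge of the tail exponent or the contamination level, but they involve an exhaustive search.

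*Keywords:* Central subspace; Contamination; Heavy tails; Optimal rate; Sufficient dimension reduction

## 1. Introduction

Sufficient dimension reduction looks for the few linear combinations of a predictor $X$ that carry all its information about a response $Y$. Methods with a known convergence rate fall into two groups. The first restricts the distribution of $X$. Sliced inverse regression (Li, 1991) uses the linearity condition. The distance covariance method (Sheng and Yin, 2016) uses the independence condition, under which the relevant linear combinations are independent of a complementary set. For standard normal predictors, the Fourier method of Zhu and Zeng (2006) handles even measurable single-index links (Xu et al., 2026, Section S6). The second group requires smoothness (Hristache et al., 2001; Xia et al., 2002). For example, Dalalyan et al. (2008) obtain the root-$n$ rate, up to logarithms, for at most four indices and a link with Lipschitz gradient. Fukumizu et al. (2009) and Hong et al. (2024) prove consistency without the linearity condition.

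Zhang and Chen (2019) aimed for a method that needs no linearity condition, smooth link or moments, and that withstands outliers and heavy tails. They proposed maximizing ball covariance, and Huang et al. (2024) pursued the same aim with $\alpha$-distance covariance. The theory in both papers retains the independence condition, on the grounds that it often holds approximately (cf. Hall and Li, 1993). Zhang and Chen left the convergence rate open. Behind that problem lies a more basic one: how accurately can any method work with so few assumptions?

In this paper we answer that question for the usual families of continuous designs. With fixed dimensions and a known structural dimension, the optimal error is essentially the reciprocal of the distance that the sample reaches in the irrelevant directions, after discounting as many points as may be outliers. Theorem 1 gives a link-free rate for every continuous positive density, and this rate is optimal for normal and other exponential-power tails. Theorem 2 gives the optimal rate for polynomial tails. Theorem 3 is the matching lower bound for all estimators. To our knowledge, optimal rates in this model were not known, with or without contamination.

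Two consequences stand out. First, approximate normality cannot replace exact normality. If the density may differ from the normal one by one percent and the link is merely continuous, no estimator has a polynomial rate. Second, heavy tails, usually treated as an obstacle (Goldstein et al., 2018), restore polynomial rates and reduce the damage done by outliers.

Several ideas come from earlier work. Large regressors speed up parametric estimation (Davis et al., 1992), and they govern the rates of parameters identified at infinity (Chamberlain, 1986; Khan and Tamer, 2010). Neighborhoods stretched along the irrelevant directions appear in Hristache et al. (2001). We combine pairwise comparisons as in Birgé (2006). Our lower bound hides dependence in fine scales, as Shah and Peters (2020) do for conditional independence testing, and it produces one fixed bad distribution, in the tradition of Devroye (1982).

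Section 2 presents the estimators and the three theorems. Section 3 derives the optimal rates, and Section 4 concludes. All proofs are in the Appendix.

## 2. Method

### 2.1. Sufficient dimension reduction with outliers

Let $X\in\mathbb R^p$ have density $f$, and let $Y$ take values in a separable metric space with at least two points. For a subspace $T$, let $P_T$ be the orthogonal projection onto $T$, and put $Q_T=I-P_T$. We call $T$ a dimension-reduction subspace if $Y\perp\!\!\!\perp X\mid P_TX$. The central subspace $S$ is the smallest such subspace, and it exists whenever $f>0$ (Cook, 1998). Its dimension $d$ is known, and $1\le d<p$ are fixed.

For $d$-dimensional subspaces we use the operator-norm distance
$$\Delta(T,T')=\|P_T-P_{T'}\|=\|P_{T'}Q_T\|.$$

An adversary inspects $n$ independent copies of $(X,Y)$ and replaces at most $n\varepsilon_n$ of them, possibly at random. We observe the result $(X_i,Y_i)_{i\le n}$. Throughout,
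$$\varepsilon_n\to0,\qquad t_n=n^{-1}+\varepsilon_n .$$

To avoid moments of $Y$, let $\Gamma_1,\Gamma_2,\dots$ list the finite intersections of balls with rational radii and centers in a countable dense set. Define
$$\phi(y)=\big(2^{-j/2}I\{y\in\Gamma_j\}\big)_{j\ge1},\qquad m(x)=\mathrm E\{\phi(Y)\mid X=x\}.$$
Both take values in the unit ball of the Hilbert space $\mathcal H$ of square-summable sequences. The sets $\Gamma_j$ determine probability measures. Hence $T$ is a dimension-reduction subspace if and only if $m(X)$ is almost surely a function of $P_TX$. We fix a Borel version with $m=m\circ P_S$. No regularity of $m$ is assumed.

### 2.2. Pairwise comparison of subspaces

Let $\mathcal G_n$ be a finite $e^{-n}$-net of the $d$-dimensional subspaces. Suppose a statistic $V(T,T')$ measures the evidence against $T$ when it is compared with $T'$. Define
$$r(T)=\max\{\Delta(T,T'):\ T'\in\mathcal G_n\setminus\{T\},\ V(T,T')\ge V(T',T)\},\qquad \hat S\in\arg\min_{T\in\mathcal G_n}r(T),\tag{2.1}$$
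where an empty maximum is zero.

We use two choices of $V$, with a common idea. Tilting $S$ by an angle $\delta$ shifts the index of a point at distance $R$ along $S^\perp$ by about $R\delta$. When $R\delta$ is of order one, any consistent estimate of the link can detect this shift, however slowly that estimate converges.

Let $\xi,\xi'$ be independent $N(0,I_p)$ vectors. For $u:\mathbb R^p\to\mathcal H$ and $R\ge1$, put
$$\|u\|_\gamma^2=\mathrm E\|u(\xi)\|^2,\qquad A_Tu(x)=\mathrm E\,u(P_Tx+Q_T\xi),$$
$$J_u(T,R)=\mathrm E\|u(P_T\xi+RQ_T\xi')-u(\xi)\|^2 .$$
The operator $A_T$ is a conditional expectation, so it contracts $\|\cdot\|_\gamma$. The normal distribution serves only as a weight.

### 2.3. An estimator for general positive densities

Partition $\mathbb R^p$ into cubes of side $n^{-1/(2p)}$. On each cube, let $\tilde m$ be the average of the $\phi(Y_i)$ with $X_i$ in that cube, or zero if there are none. Let $\hat S_1$ be given by (2.1) with
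$$V_1(T,T')=J_{\tilde m}\big(T,1/\Delta(T,T')\big).$$
We need one condition.

**(1)** There are a constant $K$ and a positive nonincreasing function $\lambda$ such that $f(x)\ge\lambda(|x|)$, and $f(x')\le Kf(x)$ whenever $|x'-x|\le\lambda(|x|)$.

Every continuous positive density satisfies Condition (1) for some $\lambda$. So does every density within a constant factor of such a density.

**Theorem 1.** *Suppose Condition (1) holds, $\rho_n\to\infty$ and $\lambda(\rho_n)\ge t_n^{1/(4p)}$ for large $n$. Then, for every adversary, $\Delta(\hat S_1,S)=O_p(1/\rho_n)$.*

### 2.4. An estimator for heavy-tailed predictors

The histogram uses only the region that the data fill. Under polynomial tails, most of the information lies in a few observations far beyond that region. The second estimator uses them.

Fix nonempty sets $\mathcal U_1\subset\mathcal U_2\subset\cdots$ of maps from $\mathbb R^p$ into the unit ball of $\mathcal H$. We require that $\mathcal U_k$ has at most $k$ members, that each of them is $k$-Lipschitz, and that the union is dense among all continuous maps into that ball under locally uniform convergence. Such sets exist by separability. Let
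$$\hat m_k\in\arg\min_{u\in\mathcal U_k}\sum_i\|\phi(Y_i)-u(X_i)\|^2 .$$

Let $\chi$ equal one on $[1,2]$ and zero outside $(1/2,3)$. Let $\psi$ equal one on $[0,1]$ and zero on $[2,\infty)$. Both are interpolated linearly. For $T\ne T'$, put $G=P_{T'}Q_T/\Delta(T,T')$, so that $\|G\|=1$. For $R\ge1$, $k\ge1$ and $u\in\mathcal U_k$, define
$$e(x)=\exp(-|P_Tx|^2)\,\chi\!\left(\frac{|Gx|}{R}\right)\psi\!\left(\frac{|Q_Tx|}{kR}\right),\tag{2.2}$$
$$F(x,y)=e(x)\big\{\|\phi(y)-A_Tu(x)\|^2-\|\phi(y)-A_{T'}u(x)\|^2\big\}.\tag{2.3}$$
Thus $e$ selects points that have a moderate index under $T$ and lie far out in a direction where $T$ and $T'$ disagree. Note that $0\le e\le1$ and $|F|\le4e$.

Given $(T,T',R)$, let $\hat k$ be the largest $k\le n$ with $\sum_ie(X_i)\ge k$. With $k=\hat k$ and $u=\hat m_{\hat k}$, put
$$D(T,T',R)=\sum_iF(X_i,Y_i)\Big/\sum_ie(X_i).$$
Set $D=0$ if no such $k$ exists. Let $\hat S_2$ be given by (2.1) with
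$$V_2(T,T')=J_{\hat m_n}(T,1)+\max_{R\in\{1,2,4,\dots\},\ R\le1/\Delta(T,T')}\max\{D(T,T',R),0\}.$$
We need the following conditions.

**(2)** There is a constant $K$ such that $f(x')\le Kf(x)$ whenever $|x'-x|\le1$.

**(3)** There are $L\ge2$, $a_0>0$ and a positive function $h$, with $R^{a_0}h(R)$ nonincreasing, such that
$$\int_{S^\perp}f(w)\,I\{R\le|Gw|\le2R,\ |w|\le LR\}\,dw\ge h(R)$$
for all $R\ge1$ and all linear maps $G:S^\perp\to\mathbb R^p$ of norm one.

Condition (2) holds for multivariate $t$ densities and for products of $t$, Laplace or logistic densities. Condition (3) says how heavy the tails are, at least, along $S^\perp$. Neither condition requires continuity or moments. Up to constants, both are unaffected when $f$ is multiplied by a function bounded away from zero and infinity.

The set in Condition (3) contains a ball of radius $R/2$ centered at distance $3R/2$ from the origin. Hence the condition holds with $h(R)=c'R^{-\alpha}$ whenever
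$$f(w)\ge c(1+|w|)^{-(p-d+\alpha)},\qquad w\in S^\perp.\tag{2.4}$$

**Theorem 2.** *Suppose Conditions (2) and (3) hold, $R_n\ge1$ and $h(R_n)/t_n\to\infty$. Then, for every adversary,*
$$\Pr\{\Delta(\hat S_2,S)\le2/R_n\}\to1 .$$
*In particular, if $h(R)=cR^{-\alpha}$, then $\Delta(\hat S_2,S)=O_p(t_n^{1/\alpha})$.*

Neither estimator uses $K,L,\lambda,h$ or $\varepsilon_n$.

### 2.5. A lower bound for all estimators

For $\theta\in[0,1]$, let $z_\theta(x)=(x_1+\theta x_p,x_2,\dots,x_d)$, and let $S_\theta$ be the row space of this linear map. We consider two kinds of reference densities $f_\theta$, each with a tail function $H$.

**(A)** $f_\theta=f_0$ is any fixed density that is positive on the open unit ball, and
$$H(R)=\sup_\theta\int f_0(x)\,I\{|z_\theta(x)|\le1,\ |x_p|>R\}\,dx .$$

**(B)** $f_\theta(x)=2^{-d}\exp\{-|z_\theta(x)|_1\}f_W(x_{d+1},\dots,x_p)$ for a positive density $f_W$, and $H(R)$ is the probability of $|x_p|>R$ under $f_W$.

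In case (B), the independence condition holds exactly under $f_\theta$.

**Theorem 3.** *In either case, let $\eta>0$, and let $R_n\ge1$ and $\delta_n>0$ satisfy $H(R_n)/t_n\to0$ and $R_n\delta_n\to0$. For every sequence of estimators $\hat S_n$, there are $\theta\in[0,1]$ and a distribution of $(X,Y)$, both independent of $n$, with the following properties.*

*(i) $X$ has density $f_\theta e^a$, where $a$ is continuous and $|a|\le\eta$.*

*(ii) $Y\in\{-1,1\}$, and $\mathrm E(Y\mid X)=g\{z_\theta(X)\}$ for a continuous function $g$. The central subspace is $S_\theta$.*

*(iii) For some adversary, $\limsup_n\Pr\{\Delta(\hat S_n,S_\theta)>\delta_n\}=1$.*

The uncontaminated case $\varepsilon_n=0$ is included.

## 3. Optimal rates

We call $r_n$ the *optimal rate* over a class of distributions if both of the following hold.

- One estimator has error $O_p(r_n)$ at every member of the class, for every adversary.
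- For every estimator and every positive $\delta_n=o(r_n)$, some member and some adversary give $\limsup_n\Pr(\Delta>\delta_n)=1$.

Let $\mathcal M(f_0,\eta)$ consist of all distributions with a $d$-dimensional central subspace and $e^{-\eta}f_0\le f\le e^\eta f_0$. Let $\mathcal P_\alpha$ consist of all distributions with a $d$-dimensional central subspace that satisfy Conditions (2) and (3) with $h(R)=cR^{-\alpha}$ for some $c>0$.

**Corollary 1.** *For all $\eta,\alpha,\beta,\nu>0$ and all positive definite $\Sigma$, the optimal rates are those in Table 1.*

**Table 1.** Optimal rates, with $t_n=n^{-1}+\varepsilon_n$.

| Class | Optimal rate | Attained by |
|---|---|---|
| $\mathcal P_\alpha$ | $t_n^{1/\alpha}$ | $\hat S_2$ |
| $\mathcal M(f_0,\eta)$, $f_0$ multivariate $t_\nu$ with scatter $\Sigma$ | $t_n^{1/(\nu+d)}$ | $\hat S_2$ |
| $\mathcal M(f_0,\eta)$, $f_0\propto\exp\{-(x^{\mathrm T}\Sigma^{-1}x)^{\beta/2}\}$ | $\{\log(1/t_n)\}^{-1/\beta}$ | $\hat S_1$ |
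| $\mathcal M(f_0,\eta)$, $f_0$ with bounded support, positive on the open unit ball | $1$ (no rate) | any estimator |

Thus, without contamination, root-$n$ estimation over $\mathcal P_\alpha$ is possible if and only if $\alpha\le2$.

The continuous designs simulated by Zhang and Chen (2019) illustrate the result. Take $d=2$ and no outliers. Near their uniform design there is no rate, and near their normal designs the rate is $(\log n)^{-1/2}$. Near their $t_3$ and $t_2$ designs it is $n^{-1/5}$ and $n^{-1/4}$. These rates concern all links and a neighborhood of the design. Particular smooth models can be much easier.

**Remark 1** (On the rate of ball covariance). Zhang and Chen (2019) suggest smoothing their objective to obtain a rate and asymptotic normality. Corollary 1 limits any such result. No modification of their estimator is root-$n$ consistent for all continuous links and all continuous densities within a factor $e^\eta$ of a normal density, however small $\eta$ is. This does not rule out a root-$n$ result under the exact independence condition.

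**Remark 2** (On discrete predictors). Our results require a density. If $X$ has countable support, projection on almost every line is one-to-one on that support. Almost every line is then a dimension-reduction subspace, so no central subspace exists unless $X$ and $Y$ are independent.

## 4. Conclusion

For the classes in Table 1, the tails of the predictors determine the accuracy of sufficient dimension reduction once linearity and smoothness are dropped. Sampling error and outliers enter only through the sum $n^{-1}+\varepsilon_n$. The rates hold at each fixed distribution and are not uniform over links. Our estimators show what is statistically possible, but they search a very large net. Efficient computation, unknown $d$ and growing $p$ are not treated here.

## Appendix

Positive constants $c,C$ may depend on $p$ and on the distribution, but not on $n,R,k$ or the candidate subspaces.

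We use the following fact repeatedly. If Euclidean random vectors $U_j$ converge to $U$ in probability, and their laws converge in total variation, then
$$\mathrm E\|m(U_j)-m(U)\|^2\to0.\tag{A.1}$$
This is clear for bounded continuous functions. It extends to $m$ by approximation in $L^2$ of the law of $U$. By Scheffé's lemma, it applies to convergent normal vectors in $\mathbb R^p$, or in $S$, whose limit is nondegenerate in that space.

For $v\in S$, put
$$\Omega(v)=\int_S\|m(y+v)-m(y)\|^2e^{-3|y|^2}dy .$$

**Lemma 1.** *Suppose $f>0$. Below, $R\ge1$.*

*(a) $\Omega$ is continuous, and there is $\tau\in(0,1/6]$ such that $\Omega(v)>0$ for $0<|v|\le6\tau$.*

*(b) $\|m\circ P_T-m\|_\gamma\to0$ as $T\to S$, and $J_m(T,R)\to0$ as $R\Delta(T,S)\to0$.*

*(c) For every $b\in(0,1]$, $\inf\{J_m(T,R):b\le R\Delta(T,S)\le2\}>0$.*

**Proof.** (a) Continuity follows from (A.1). The zeros of $\Omega$ are the almost-everywhere periods of $m$ in $S$, so they form a closed subgroup. If this subgroup is not discrete, it contains a line $\mathbb Rv$. By Fubini's theorem, $m$ is then almost everywhere a function of the projection on $S\cap v^\perp$. This contradicts the minimality of $S$.

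(b) We have $m(P_T\xi)=m(P_SP_T\xi)$ and
$$m(P_T\xi+RQ_T\xi')=m(P_SP_T\xi+RP_SQ_T\xi'),\qquad\|RP_SQ_T\|=R\Delta(T,S).$$
Apply (A.1) in $S$.

(c) Suppose $J_m(T_j,R_j)\to0$ along a sequence in the given set. Passing to a subsequence, assume $T_j\to T$.

If $T\ne S$, we may assume $R_j\to R<\infty$. Then (A.1) gives $m(\xi)=m(P_T\xi+RQ_T\xi')$ almost surely. Averaging over $\xi'$ shows that $T$ is a dimension-reduction subspace. Hence $T=S$, a contradiction.

If $T=S$, we may assume $R_jP_SQ_{T_j}\to G\ne0$. Then (A.1) gives $m(P_S\xi+G\xi')=m(P_S\xi)$ almost surely, so $\Omega(G\xi')=0$ almost surely. This contradicts (a). □

Fix $\tilde S\in\mathcal G_n$ with $\Delta(\tilde S,S)\le e^{-n}$. Given $R_n\ge1$ of at most polynomial growth, let
$$\mathcal T_n=\{T\in\mathcal G_n:\Delta(T,\tilde S)\ge1/R_n\}.$$

**Lemma 2.** *If $V(\tilde S,T)<V(T,\tilde S)$ for all $T\in\mathcal T_n$ and $n$ is large, then $\Delta(\hat S,S)\le2/R_n$.*

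**Proof.** The assumption gives $r(\tilde S)<1/R_n$, and $r(T)\ge1/R_n$ for $T\in\mathcal T_n$. Hence $\hat S\notin\mathcal T_n$, and $\Delta(\hat S,S)\le1/R_n+e^{-n}$. □

### Proof of Theorem 1

It suffices to show that $\Pr\{\Delta(\hat S_1,S)\le2/R_n\}\to1$ for every sequence $1\le R_n=o(\rho_n)$. Put $\lambda_n=t_n^{1/(4p)}$. Since $f\ge\lambda_n$ on the ball of radius $\rho_n$, we have $\rho_n^p\le C/\lambda_n$. In particular, $R_n$ grows at most polynomially.

Write $Z=P_T\xi+RQ_T\xi'$. We claim that
$$\sup\big\{\mathrm E_Z\|\tilde m(Z)-m(Z)\|:\ 1\le R\le R_n,\ R\Delta(T,S)\le2\big\}\to_p0.\tag{A.2}$$

The event $|Z|>\rho_n/2$ has uniformly vanishing probability, so we need only consider the cubes $B$ that meet the ball of radius $\rho_n/2$. For large $n$, these cubes lie in the ball of radius $\rho_n$ and have diameter at most $\lambda_n$. There are at most $C\sqrt n/\lambda_n$ of them. Let $\mu_B=\int_Bf$, and let $\bar m$ equal $\bar m_B=\mu_B^{-1}\int_Bmf$ on $B$.

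Let $N_B$ be the number of observations in $B$, and let $W_B$ be the sum of their $\phi(Y_i)$. Since $N_B\tilde m_B=W_B$ and $\|\tilde m_B\|\le1$,
$$n\mu_B\|\tilde m_B-\bar m_B\|\le|N_B-n\mu_B|+\|W_B-n\mu_B\bar m_B\|.$$
For clean data, each term on the right has mean at most $(n\mu_B)^{1/2}$. Contamination increases the sum over $B$ by at most $4n\varepsilon_n$. The density of $Z$ is at most one, so $\Pr(Z\in B)\le\mu_B/\lambda_n$. By the Cauchy–Schwarz inequality, these cubes contribute to $\mathrm E_Z\|\tilde m-\bar m\|$ at most
$$\lambda_n^{-1}O_p\big(\lambda_n^{-1/2}n^{-1/4}+\varepsilon_n\big)=O_p(t_n^{1/16}),$$
uniformly in $(T,R)$. Here we used $p\ge2$.

On each of these cubes, $f$ varies by a factor of at most $K$. With $U$ uniform on $[-1,1]^p$, this gives
$$\|\bar m(x)-m(x)\|\le2^pK\,\mathrm E\|m(x+n^{-1/(2p)}U)-m(x)\|.$$
The right side depends only on $P_Sx$. The covariance of $P_SZ$ is $P_S+(R^2-1)P_SQ_TP_S$, which lies between $P_S$ and $5P_S$. So the density of $P_SZ$ is at most $5^{d/2}$ times that of $\sqrt5P_S\xi$. By (A.1), the contribution of $\|\bar m-m\|$ tends to zero uniformly. This proves (A.2).

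The case $R=1$ of (A.2) covers $\xi$ itself. Hence $J_{\tilde m}-J_m\to_p0$ uniformly over the pairs in (A.2). For $T\in\mathcal T_n$ and $R=1/\Delta(T,\tilde S)$, we have $R\le R_n$, $R\Delta(\tilde S,S)\to0$ and $R\Delta(T,S)\to1$, uniformly in $T$. By Lemma 1(b,c), $V_1(\tilde S,T)=o_p(1)$ and $V_1(T,\tilde S)\ge c-o_p(1)$, uniformly over $\mathcal T_n$. Lemma 2 completes the proof. □

In the next two lemmas, $\mathrm Ee$ and $\mathrm EF$ are expectations under the clean distribution, with $u$ held fixed.

**Lemma 3.** *Suppose Conditions (2) and (3) hold and $k\ge L$.*

*(a) If $T=S$, then $\mathrm Ee\ge ch(R)$ and $\mathrm EF/\mathrm Ee\le C\|u-m\|_\gamma^2$.*

*(b) There are $c_0>0$ and $b_0\in(0,\tau/6]$ with the following property. Suppose $T'=S$, $\Delta=\Delta(T,S)\le b_0$ and $\tau/3\le R\Delta\le2\tau$. Then $\mathrm Ee\ge ch(R)$. If also $\|u-m\|_\gamma\le b_0$, then $\mathrm EF/\mathrm Ee\ge c_0$.*

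**Proof.** Write $x=z+w$ with $z\in T$ and $w\in T^\perp$. Condition (2) gives
$$K^{-1-|z|}\le f(z+w)/f(w)\le K^{1+|z|}.$$
The factors $\chi$ and $\psi$ in (2.2) depend only on $w$. Therefore
$$\mathrm Ee\ge c\int_{T^\perp}f(w)\,I\{R\le|Gw|\le2R,\ |w|\le LR\}\,dw.\tag{A.3}$$

Let $\pi$ be the probability measure with density proportional to $ef$, and let $\|\cdot\|_\pi$ be its $L^2$ norm. Conditioning on $X$ gives
$$\mathrm EF/\mathrm Ee=\|m-A_Tu\|_\pi^2-\|m-A_{T'}u\|_\pi^2.\tag{A.4}$$
Under $\pi$, the conditional density of $z$ given $w$ lies between $ce^{-2|z|^2}$ and $Ce^{-3|z|^2/4}$. Consequently,
$$\|q\|_\pi\le C\|q\|_\gamma\quad\text{for every function $q$ of $P_Tx$}.\tag{A.5}$$

Part (a) follows from (A.3)–(A.5), Condition (3) and the identity $m-A_Su=A_S(m-u)$.

For (b), note that $\Delta\le1/2$ and $R\ge2$. Write $T^\perp=\{s+\Lambda s:s\in S^\perp\}$, where $\Lambda:S^\perp\to S$ has norm $\Delta/\sqrt{1-\Delta^2}$. Put $R'=R\sqrt{1-\Delta^2}\in[1,R]$. Suppose
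$$R'\le|\Lambda s|/\|\Lambda\|\le2R',\qquad|s|\le LR'.$$
Then $w=s+\Lambda s$ belongs to the set in (A.3). Moreover, $|\Lambda s|\le2R\Delta\le1$, so $f(w)\ge f(s)/K$. The map $s\mapsto w$ has Jacobian at least one. Condition (3) now gives $\mathrm Ee\ge ch(R')\ge ch(R)$.

Next put $y=P_Sz$ and $v=P_Sw$, so that $m(x)=m(y+v)$ and $m(P_Tx)=m(y)$. Where $e>0$, we have $|v|=\Delta|Gx|\in[\tau/6,6\tau]$. Also $|y|^2\le|z|^2\le4|y|^2/3$. Hence the conditional density of $y$ given $w$ lies between $ce^{-3|y|^2}$ and $Ce^{-3|y|^2/4}$. The lower bound and Lemma 1(a) yield
$$\|m-m\circ P_T\|_\pi^2\ge c\min_{\tau/6\le|v|\le6\tau}\Omega(v)>0.\tag{A.6}$$

Since $|v|\le1$, the upper bound shows that the density of $y+v$ is at most a constant times the standard normal density on $S$. Thus
$$\|m-A_Su\|_\pi\le C\|m-u\|_\gamma.$$
Finally, $m\circ P_T-A_Tu=A_T(m\circ P_T-u)$, so (A.5) gives
$$\|m\circ P_T-A_Tu\|_\pi\le C\big(\|m\circ P_T-m\|_\gamma+\|m-u\|_\gamma\big).$$
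By Lemma 1(b), the last two bounds become arbitrarily small as $b_0\to0$, while the bound (A.6) does not depend on $b_0$. The triangle inequality and (A.4) finish the proof. □

**Lemma 4.** *Fix $R\ge1$ and $k$. Consider all pairs $(e,F)$ with $u\in\mathcal U_k$ and with distinct $T,T'\in\mathcal G_n$ within distance $2/R$ of $S$. For each $\eta\in(0,1)$, there are $c_\eta>0$ and $k_\eta$, depending only on $\eta$ and $p$, with the following property. If $k\ge k_\eta$, then with probability at least $1-e^{-c_\eta k}$ the sums over the clean sample satisfy*
$$\Big|\sum e-n\mathrm Ee\Big|+\Big|\sum F-n\mathrm EF\Big|\le\eta(n\mathrm Ee+k)\tag{A.7}$$
*for all these pairs.*

**Proof.** In (2.2) and (2.3), regard $P=P_T$, $P'=P_{T'}$ and $G$ as free matrices of norm at most one, with $Q_T=I-P$ and $Q_{T'}=I-P'$. The functions vanish unless $|x|\le|Px|+2kR$, and the factor $\exp(-|Px|^2)$ absorbs powers of $|Px|$. Since $u$ is $k$-Lipschitz, differentiation along segments shows that, in the supremum norm,
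$$(e,F)\text{ is $Ck^2R$-Lipschitz in $(P,P')$ and $Ck$-Lipschitz in $G$}.\tag{A.8}$$
The matrices $P,P'$ range over a ball of radius $2/R$. Hence, for $s\le1$, every subclass has an $s$-net of at most $k(Ck^2/s)^{3p^2}$ of its own members.

For $j\ge0$, put $M=2^jk$ and take the subclass with $n\mathrm Ee\le M$. Chain each member through nets of radii $2^{-i}$, $i\ge0$, counting the first approximation as the increment at level zero. There are at most $\exp\{C(1+i+\log k)\}$ increments at level $i$. Each component $q$ of such an increment satisfies $|q|\le C2^{-i}$ and $n\mathrm E|q|\le8M$. Thus $n\mathrm Eq^2\le C2^{-i}M$, and Bernstein's inequality gives, for $\eta'\in(0,1)$,
$$\Pr\Big\{\Big|\sum q-n\mathrm Eq\Big|>\eta'2^{-i/4}M\Big\}\le2\exp\big(-c\eta'^2\,2^{i/2+j}k\big).$$
For large $k$, the sum of these probabilities over all increments, $i$ and $j$ is at most $\exp(-c'\eta'^2k)$. Outside this event, the left side of (A.7) is at most $C\eta'M$ on each subclass. Every pair belongs to a subclass with $M\le2(n\mathrm Ee+k)$. Take $\eta'=\eta/(2C)$. □

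### Proof of Theorem 2

*Step 1: the fitted links.* By Hoeffding's inequality and $\varepsilon_n\to0$, the average squared error on the observed sample differs from its population value by $o_p(1)$, uniformly over $\mathcal U_n$. Hence, for any $k_n\to\infty$ with $k_n\le n$,
$$\max_{k_n\le k\le n}\int\|\hat m_k-m\|^2f\le\min_{u\in\mathcal U_{k_n}}\int\|u-m\|^2f+o_p(1)=o_p(1).$$
The integrands are bounded, and the normal law is absolutely continuous with respect to the law of $X$. Therefore
$$\max_{k_n\le k\le n}\|\hat m_k-m\|_\gamma\to_p0.\tag{A.9}$$
In particular, $J_{\hat m_n}(T,1)-J_m(T,1)\to_p0$ uniformly in $T$.

*Step 2: the relevant comparisons.* For large $n$, we have $1/n\le h(R_n)\le h(1)R_n^{-a_0}$, so $R_n$ grows at most polynomially. For $T\in\mathcal T_n$, consider two types of triples with dyadic $R$.

- Type I: $(\tilde S,T,R)$ with $R\le1/\Delta(T,\tilde S)$.
- Type II: $(T,\tilde S,R)$ with $\Delta(T,S)\le b_0$ and $\tau/2<R\Delta(T,\tilde S)\le\tau$.

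In both types, $R\le R_n$ and both subspaces are within $2/R$ of $S$. In type II, $R\Delta(T,S)\in[\tau/3,2\tau]$ for large $n$.

Replacing $\tilde S$ by $S$ changes $G$ by $O(R_ne^{-n})$. By (A.8), it changes $e$ and $F$ by $O(n^2R_ne^{-n})=o\{h(R_n)\}$, uniformly in $k\le n$. So Lemma 3(a) applies to type I and Lemma 3(b) to type II, with a smaller $c$ and a uniform $o(1)$ error in $\mathrm EF/\mathrm Ee$.

In particular, there is $c_1>0$ such that $k_R=\lfloor c_1nh(R)\rfloor$ satisfies $n\mathrm Ee\ge4k_R$ for these triples whenever $L\le k\le n$. Also $k_R/(1+n\varepsilon_n)\to\infty$ uniformly over $R\le R_n$. Thus $L\le k_R\le n$ for large $n$.

*Step 3: sampling error and outliers.* Fix $\eta\le1/8$. Since $h(R)\ge(R_n/R)^{a_0}h(R_n)$ and $nh(R_n)\to\infty$,
$$\sum_{\text{dyadic }R\le R_n}\ \sum_{k\ge k_R}e^{-c_\eta k}\to0 .$$
So, with probability tending to one, (A.7) holds for all these $R$ and $k$. Contamination changes its left side by at most $9n\varepsilon_n\le\eta k$. Hence (A.7) holds for the observed sample with $2\eta$ in place of $\eta$.

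Take a triple of either type. At $k=k_R$ we get $\sum e\ge(1-2\eta)4k_R-2\eta k_R\ge k_R$, so $\hat k\ge k_R$. At $k=\hat k$, put $N=\sum e\ge\hat k$. Then (A.7) gives $n\mathrm Ee\le2N$, and its left side is at most $6\eta N$. Since $|\mathrm EF|\le4\mathrm Ee$,
$$\Big|D-\frac{\mathrm EF}{\mathrm Ee}\Big|\le\frac{|\sum F-n\mathrm EF|+4|N-n\mathrm Ee|}{N}\le24\eta .$$
As $\eta$ is arbitrary, Lemma 3 and (A.9) show that $D\le o_p(1)$ uniformly over type I, and $D\ge c_0-o_p(1)$ uniformly over type II.

*Step 4: conclusion.* By Step 1, Lemma 1(b) and the bound for type I, $V_2(\tilde S,T)=o_p(1)$ uniformly over $\mathcal T_n$. If $\Delta(T,S)\le b_0$, a triple of type II exists, and so $V_2(T,\tilde S)\ge c_0-o_p(1)$. If $\Delta(T,S)>b_0$, Lemma 1(c) gives $V_2(T,\tilde S)\ge J_{\hat m_n}(T,1)\ge c-o_p(1)$. Both bounds are uniform, and Lemma 2 proves the first assertion.

When $h(R)=cR^{-\alpha}$, that assertion holds for every $1\le R_n=o(t_n^{-1/\alpha})$. This implies the stated $O_p$ bound. □

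For the lower bound, write $f_\theta=f_0e^{\kappa_\theta}$, with $\kappa_\theta=0$ in case (A). In both cases $\kappa_\theta$ is continuous, and $|\kappa_\theta(x)-\kappa_{\theta'}(x)|\le|\theta-\theta'||x_p|$. A direct calculation gives
$$|\theta-\theta'|/2\le\Delta(S_\theta,S_{\theta'})\le|\theta-\theta'|.$$
Let $\mathbb P_{\theta,g,a}$ be the law on $\mathbb R^p\times\{-1,1\}$ with density proportional to
$$f_\theta(x)e^{a(x)}\big[1+y\,g\{z_\theta(x)\}\big].\tag{A.10}$$
Call $(\theta,g,a)$ *admissible* if $0\le\theta<1$, $a$ is bounded and continuous, and $g$ is Lipschitz, has compact support in the open unit ball, and satisfies $\|g\|_\infty<1/2$. The distance between two triples is the largest of $|\theta-\theta'|$, $\|g-g'\|_\infty$ and $\|a-a'\|_\infty$.

**Lemma 5.** *Under the assumptions of Theorem 3, fix an admissible triple $(\theta,g,a)$ and $s>0$. For every sufficiently large $n$, there are an admissible triple $(\theta',g',a')$ within distance $s$ of it and an adversary such that, under $\mathbb P_{\theta',g',a'}$,*
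$$\Pr\{\Delta(\hat S_n,S_{\theta'})\le2\delta_n\}\le s .$$

**Proof.** Write $\mathbb P=\mathbb P_{\theta,g,a}$. As $\theta'$ ranges over $\theta+10j\delta_n$, $1\le j\le\lceil4/s\rceil$, the events $\{\Delta(\hat S_n,S_{\theta'})\le2\delta_n\}$ are disjoint. Choose a value $\theta'$ whose event $\mathcal E$ has $\mathbb P^n(\mathcal E)\le s/4$. For large $n$, we have $\theta'<1$.

Define
$$b=\psi(|x_p|/R_n)\,(\kappa_\theta-\kappa_{\theta'}),\qquad q=\psi(|x_p|/R_n)\,\{g(z_\theta)-g(z_{\theta'})\}.$$
Both have supremum norm $O(R_n\delta_n)=o(1)$.

Fix $\sigma\in(0,s]$ with $\|g\|_\infty+\sigma<1/2$. Fix a Lipschitz function $\zeta:\mathbb R^d\to[0,1]$ that has compact support in the open unit ball and equals one on a neighborhood of the support of $g$. For large $n$, $\zeta(z_{\theta'})=1$ wherever $q\ne0$. For an integer $N$, put
$$g_N(z)=g(z)+\sigma\zeta(z)\sin(Nz_1),$$
$$a_N(x)=a(x)+b(x)+\log\big[1+2\sigma^{-1}q(x)\sin\{N(x_1+\theta'x_p)\}\big].$$
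For large $n$ and every $N$, the triple $(\theta',g_N,a_N)$ is admissible and lies within $s$ of $(\theta,g,a)$. Call its law $\mathbb P_N$.

Keep $n$ fixed and let $N\to\infty$. By the Riemann–Lebesgue lemma, the sine tends to zero and twice its square tends to one, weak-* in $L^\infty$. So the unnormalized density (A.10) of $\mathbb P_N$, integrated against any bounded measurable function, converges to the integral of that function against
$$f_{\theta'}e^{a+b}\big[1+y\{g(z_{\theta'})+q\}\big].\tag{A.11}$$
Let $\mathbb Q$ be the law with density proportional to (A.11).

The densities of $\mathbb P_N$ are uniformly bounded with respect to the product of $f_{\theta'}dx$ and counting measure. Linear combinations of bounded product functions are dense in $L^1$ of the $n$-fold product of this measure. Hence
$$\int u\,d\mathbb P_N^n\to\int u\,d\mathbb Q^n\quad\text{for every bounded measurable }u.\tag{A.12}$$

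On $\{|x_p|\le R_n\}$, the expressions (A.10) and (A.11) are equal. In case (A), they are also equal wherever both $|z_\theta|>1$ and $|z_{\theta'}|>1$. In case (B), $x_p$ has the same law under $f_\theta$ and $f_{\theta'}$. In both cases, therefore, the total variation distance between $\mathbb Q$ and $\mathbb P$ is at most $CH(R_n)$.

By maximal coupling, some Markov kernel sends $\mathbb Q$ to $\mathbb P$ and moves a $\mathbb Q$-distributed point with probability at most $CH(R_n)$. The adversary applies this kernel independently to all observations. If that would change more than $n\varepsilon_n$ of them, it leaves the sample untouched. Under $\mathbb Q^n$, this exception has probability at most
$$\frac{CnH(R_n)}{\lfloor n\varepsilon_n\rfloor+1}\le\frac{2CH(R_n)}{t_n}\le\frac s4$$
for large $n$. So under $\mathbb Q^n$ the contaminated sample falls in $\mathcal E$ with probability at most $s/2$. This probability is the integral of a fixed bounded function of the clean sample. By (A.12), the corresponding probability under $\mathbb P_N^n$ is at most $s$ for large $N$. □

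### Proof of Theorem 3

Start from an admissible triple $(0,g_0,0)$ with $g_0(0)=1/4$, and put $s_1=\min(\eta/4,1/16)$. At stage $j$, apply Lemma 5 with $s=s_j$ and a sample size $n_j>n_{j-1}$. This gives a triple $(\theta_j,g_j,a_j)$ and an adversary for sample size $n_j$.

By Scheffé's lemma and dominated convergence, $\mathbb P_{\theta,g,a}$ is continuous in total variation on the set of triples with $\theta\in[0,1]$, $g$ continuous, $|g|\le1/2$, and $a$ bounded and continuous. So we may choose $s_{j+1}\le\min(s_j,\delta_{n_j})/2$ small enough that every such triple within $2s_{j+1}$ of the $j$th has its law within $1/(jn_j)$ of the $j$th law.

The triples converge to a limit $(\theta,g,a)$ that lies within $2s_{j+1}$ of the $j$th triple for every $j$. In particular, $\Delta(S_\theta,S_{\theta_j})\le\delta_{n_j}$. Under the limit law, with the $j$th adversary at sample size $n_j$,
$$\Pr\{\Delta(\hat S_{n_j},S_\theta)\le\delta_{n_j}\}\le s_j+1/j\to0 .$$
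This proves (iii).

The function $a$ is continuous, and $\|a\|_\infty\le2s_1$. After absorbing the normalizing constant, $\|a\|_\infty\le4s_1\le\eta$. This proves (i).

The function $g$ is continuous, vanishes for $|z|\ge1$, and has $g(0)\ge1/8$. Clearly $S_\theta$ is a dimension-reduction subspace. Let $T$ be another one, and take $v\in T^\perp$. The density is positive on the open unit ball, so the continuous function $g\circ z_\theta$ is constant on segments of that ball parallel to $v$. If $z_\theta(v)\ne0$, then $g$ is locally constant along the diameter of the unit ball of $\mathbb R^d$ in the direction $z_\theta(v)$. This forces $g(0)=0$, a contradiction. Hence $T^\perp\subset S_\theta^\perp$, which proves (ii). □

### Proof of Corollary 1

*Upper bounds.* The first row is Theorem 2. In the second row, Condition (2) holds because $\log f_0$ is Lipschitz, and (2.4) holds for every $S$ with $\alpha=\nu+d$. In the third row, Condition (1) holds with $\lambda(r)=c\exp(-Cr^\beta)$. Theorem 1 then applies with $\rho_n$ a small multiple of $\{\log(1/t_n)\}^{1/\beta}$. The fourth row is trivial.

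*Lower bounds.* For the first row, use case (B) with $f_W$ a multivariate $t_\alpha$ density. Then $H(R)\le CR^{-\alpha}$. The density given by Theorem 3 satisfies Condition (2) and (2.4), because $z_\theta$ vanishes on $S_\theta^\perp$.

For the second row, use case (A). Integrating first over $x_1,\dots,x_d$ gives
$$H(R)\le C\int_{w\in\mathbb R^{p-d},\,|w|>R}|w|^{-p-\nu}\,dw\le CR^{-\alpha},\qquad\alpha=\nu+d.$$
In both rows, given $\delta_n=o(t_n^{1/\alpha})$, apply Theorem 3 with $R_n=(\delta_nt_n^{1/\alpha})^{-1/2}$ for large $n$.

For the third row, case (A) has $H(R)\le C\exp(-cR^\beta)$. Take $R_n$ to be a large multiple of $\{\log(1/t_n)\}^{1/\beta}$. For the fourth row, take $R_n$ to be a constant with $H(R_n)=0$. □

## References

Birgé, L., 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist. 42, 273–325.

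Chamberlain, G., 1986. Asymptotic efficiency in semi-parametric models with censoring. J. Econometrics 32, 189–218.

Cook, R.D., 1998. Regression Graphics. Wiley, New York.

Dalalyan, A., Juditsky, A., Spokoiny, V., 2008. A new algorithm for estimating the effective dimension-reduction subspace. J. Mach. Learn. Res. 9, 1647–1678.

Davis, R.A., Knight, K., Liu, J., 1992. M-estimation for autoregressions with infinite variance. Stochastic Process. Appl. 40, 145–180.

Devroye, L., 1982. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. IEEE Trans. Pattern Anal. Mach. Intell. 4, 154–157.

Fukumizu, K., Bach, F.R., Jordan, M.I., 2009. Kernel dimension reduction in regression. Ann. Statist. 37, 1871–1905.

Goldstein, L., Minsker, S., Wei, X., 2018. Structured signal recovery from non-linear and heavy-tailed measurements. IEEE Trans. Inform. Theory 64, 5513–5530.

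Hall, P., Li, K.C., 1993. On almost linearity of low dimensional projections from high dimensional data. Ann. Statist. 21, 867–889.

Hong, S., Kim, I., Song, J., 2024. Enhancing sufficient dimension reduction via Hellinger correlation. arXiv:2405.19704.

Hristache, M., Juditsky, A., Spokoiny, V., 2001. Direct estimation of the index coefficient in a single-index model. Ann. Statist. 29, 595–623.

Huang, H.H., Yu, F., Zhang, T., 2024. Robust sufficient dimension reduction via α-distance covariance. arXiv:2402.00778.

Khan, S., Tamer, E., 2010. Irregular identification, support conditions, and inverse weight estimation. Econometrica 78, 2021–2042.

Li, K.C., 1991. Sliced inverse regression for dimension reduction. J. Amer. Statist. Assoc. 86, 316–327.

Shah, R.D., Peters, J., 2020. The hardness of conditional independence testing and the generalised covariance measure. Ann. Statist. 48, 1514–1538.

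Sheng, W., Yin, X., 2016. Sufficient dimension reduction via distance covariance. J. Comput. Graph. Statist. 25, 91–104.

Xia, Y., Tong, H., Li, W.K., Zhu, L.X., 2002. An adaptive estimation of dimension reduction space. J. R. Stat. Soc. Ser. B 64, 363–410.

Xu, J., Jia, Y., Chen, Y., Chen, X., 2026. Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Zhang, J., Chen, X., 2019. Robust sufficient dimension reduction via ball covariance. Comput. Statist. Data Anal. 140, 144–154.

Zhu, Y., Zeng, P., 2006. Fourier methods for estimating the central subspace and the central mean subspace in regression. J. Amer. Statist. Assoc. 101, 1638–1651.
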